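# On the Models in Which Convex Pairwise Losses Are Ranking-Calibrated

Claude

*Autonomous unpublished manuscript*

## Abstract

Uematsu and Lee showed that, for a broad class of differentiable convex pairwise losses, a risk minimizer over all measurable functions orders instances by the likelihood ratio and thus maximizes the AUC. This paper determines how far that conclusion extends to restricted, possibly misspecified models. We first prove it for the functions that are monotone in any given partial order, with an isotonic likelihood ratio in place of the ordinary one. Our main result is the converse. Fix one such loss that is twice continuously differentiable near zero, with positive curvature there, and a closed scale-invariant model on an infinite instance space. The model need not be convex. The risk minimizer always maximizes the AUC within the model if and only if the model agrees on finite sets with a full monotone class. We likewise characterize the scale-invariant models in which every minimizing sequence is asymptotically optimal. For linear models, the worst-case loss in AUC is either zero or at least 1/8, and this constant is sharp.

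**Keywords:** AUC, Bipartite ranking, Convex loss, Isotonic regression, Misspecification, Ranking calibration

## 1 Introduction

In bipartite ranking, one seeks a score that tends to be larger for positive instances than for negative ones. Success is usually measured by the area under the ROC curve (AUC). Because this criterion is discontinuous, methods such as RankBoost (Freund et al. 2003) and RankNet (Burges et al. 2005) minimize a convex loss of score differences instead.

Theorem 3 of Uematsu and Lee (2017) justifies the substitution. If the loss $l$ is convex, non-increasing and differentiable with $l'(0)<0$, then its population minimizer strictly preserves the order of the likelihood ratio. Gao and Zhou (2015) obtained consistency of minimizing sequences under the same conditions, and Menon and Williamson (2016) studied optimal scorers through proper losses. These guarantees concern the minimum over all measurable functions. An algorithm works in a smaller model, and the relevant question is whether it finds the best ranking available there.

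For restricted models, Mao et al. (2023) proved that equicontinuous classes generally admit no nontrivial distribution-free regret bound. Mohri and Zhong (2026) adapted this argument to preference learning. Such results exclude uniform rates, but they do not identify the models in which the convex risk minimizer is optimal.

In this paper we identify those models among the closed scale-invariant ones. Theorem 2 extends the theorem of Uematsu and Lee to every full monotone class and every pair of distributions. Theorem 4 shows that on an infinite instance space there are no other examples. Its hypothesis involves a single loss, such as the exponential loss, and it allows non-convex models such as tree ensembles. It also treats minimizing sequences in models that are not closed, such as deep networks. Theorem 5 gives the sharp size of the unavoidable failure in linear models.

Section 2 sets up the problem and describes the best monotone ranking function. Section 3 contains the results on convex losses. Section 4 compares them with earlier work, Section 5 gives a small example, and Section 6 concludes. The proof of Theorem 4 is in the Appendix.

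## 2 Bipartite ranking within a model

### 2.1 Basic setting

Let $X\sim P$ and $X'\sim Q$ be independent positive and negative instances in a measurable space $\mathcal X$. For a measurable $f:\mathcal X\to\mathbb R$, put

$$\mathrm{AUC}(f)=\tfrac12+\tfrac12E\,\mathrm{sgn}(f(X)-f(X')),\qquad R_l(f)=E\,l(f(X)-f(X')),$$

where $\mathrm{sgn}(0)=0$. A loss $l:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, non-increasing and differentiable with $l'(0)<0$. Then $\psi=-l'$ is non-negative, non-increasing and continuous.

A *model* is a nonempty class $\mathcal F$ of measurable functions that contains $af+b$ whenever $f\in\mathcal F$, $0\le a\le1$ and $b\in\mathbb R$. Adding constants affects neither criterion. The model is *scale-invariant* if all $a\ge0$ are allowed. For finite $S\subset\mathcal X$, let $\mathcal F_S\subset\mathbb R^S$ be the restriction of $\mathcal F$ to $S$. The model is *closed* if every $\mathcal F_S$ is closed. Linear spaces containing the constants are closed and scale-invariant. So are sums of a bounded number of trees of bounded size, whose restrictions are finite unions of subspaces.

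Instances on which every member of the model agrees can be merged, so we assume throughout that $\mathcal F$ separates points. The model then has its own partial order:

$$x\preceq z\iff f(x)\le f(z)\ \text{ for all } f\in\mathcal F. \tag{1}$$

If $\mathcal F=-\mathcal F$, this order is trivial, meaning that distinct points are incomparable.

Call $(P,Q)$ a *finite pair* if $P$ and $Q$ have the same finite support. We say that $l$ is

- *ranking-calibrated on $\mathcal F$* if, for every finite pair, every minimizer of $R_l$ over $\mathcal F$ maximizes the AUC over $\mathcal F$;
- *consistent on $\mathcal F$* if, for every finite pair and every sequence $f_k\in\mathcal F$, the convergence $R_l(f_k)\to\inf_{\mathcal F}R_l$ implies $\mathrm{AUC}(f_k)\to\sup_{\mathcal F}\mathrm{AUC}$.

Consistency implies calibration. Using only finite pairs strengthens our necessity results, while Theorem 2 will cover arbitrary distributions.

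For a finite pair with support $S$, the AUC takes finitely many values. An admissible risk is continuous and coercive modulo constants, so it attains its minimum on the closure of $\mathcal F_S$.

### 2.2 Optimal monotone ranking function

Given a partial order, let $\mathcal M$ be the class of measurable non-decreasing functions on $\mathcal X$, and let $\mathcal M_S$ be the class of all non-decreasing functions on $S$. An *upper set* is a set whose indicator lies in $\mathcal M$.

Put $m=P+Q$ and $\eta=dP/dm$. The $[0,1]$-valued members of $\mathcal M$ form a convex subset of $L^2(m)$. This subset is closed, as one sees by taking the upper limit of an almost everywhere convergent subsequence. Let $\bar\eta\in\mathcal M$ be the projection of $\eta$ onto it. This is the isotonic regression of Brunk (1965), and $\bar\eta/(1-\bar\eta)$ is the isotonic likelihood ratio.

The next statement is a routine consequence of this construction. For total orders it is the familiar link with the ROC convex hull (Fawcett and Niculescu-Mizil 2007).

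**Theorem 1.** *For every $f\in\mathcal M$, $\mathrm{AUC}(f)\le\mathrm{AUC}(\bar\eta)$.*

*Proof.* By truncation, $\bar\eta$ is also nearest to $\eta$ among all bounded members of $\mathcal M$. Perturb it by small positive multiples of $1_U$, with $U$ an upper set, and of $\pm\phi(\bar\eta)$, with $\phi$ Lipschitz. This gives

$$\int_U(\eta-\bar\eta)\,dm\le0,\qquad \int\phi(\bar\eta)(\eta-\bar\eta)\,dm=0.$$

Thus $d\bar P=\bar\eta\,dm$ and $\bar Q=m-\bar P$ are probability measures with $P(U)\le\bar P(U)$ and $Q(U)\ge\bar Q(U)$. By stochastic ordering, the AUC of $f\in\mathcal M$ is at most its AUC under $(\bar P,\bar Q)$:

$$\mathrm{AUC}(f)\le\frac12+\frac14\iint(\bar\eta(x)-\bar\eta(z))\,\mathrm{sgn}(f(x)-f(z))\,dm(x)\,dm(z). \tag{2}$$

Equality holds if $f$ has the same law under $P$ and $\bar P$. The choice $f=\bar\eta$ has this property and maximizes the right side. □

## 3 Ranking with convex loss

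### 3.1 Monotone models

The following theorem requires neither positive densities nor a correctly specified monotonicity constraint.

**Theorem 2.** *Let $P$, $Q$ and the partial order be arbitrary. Suppose that $l$ is admissible and $f^*$ minimizes $R_l$ over $\mathcal M$. Then, for $x$ and $z$ outside an $m$-null set:*

*(i) $\bar\eta(x)>\bar\eta(z)$ implies $f^*(x)>f^*(z)$.*

*(ii) If $l'$ is one-to-one, then $\bar\eta(x)=\bar\eta(z)\in(0,1)$ implies $f^*(x)=f^*(z)$.*

*Moreover, $f^*$ maximizes the AUC over $\mathcal M$.*

*Proof.* Write $\Delta_g=g(X)-g(X')$ and $\Delta=\Delta_{f^*}$. Note that $R_l(f^*)\le l(0)$. For bounded $g\in\mathcal M$, differentiate the risk along $(1-t)f^*+tg$ at $t=0$. The difference quotients of the loss decrease as $t\downarrow0$, and they are bounded above by the integrable variable $l(\Delta_g)-l(\Delta)$. Monotone convergence gives

$$E[\psi(\Delta)(\Delta-\Delta_g)]\ge0. \tag{3}$$

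Take $g=0$. Since $s\psi(s)\le l(0)$, the variable $|\Delta|\psi(\Delta)$ is integrable, and hence so is $\psi(\Delta)$. We may therefore define the finite signed measure

$$\rho(A)=E[\psi(\Delta)(1_A(X)-1_A(X'))].$$

Taking $g=K1_U$ in (3) and letting $K\to\infty$ shows that $\rho(U)\le0$ for every upper set $U$. By Fubini's theorem,

$$\int_{\mathbb R}\rho(f^*>t)\,dt=E[\Delta\psi(\Delta)]\ge0.$$

Hence $\rho(f^*>t)=0$ for almost every $t$, and for every $t$ by right continuity. For $s<t$, the set $(U\cap\{f^*>s\})\cup\{f^*>t\}$ is an upper set, so $\rho(U\cap\{s<f^*\le t\})\le0$. It follows that for all Borel sets $B$,

$$\rho(f^*\in B)=0,\qquad \rho(U\cap\{f^*\in B\})\le0. \tag{4}$$

Let $a(s)=E\psi(s-f^*(X'))$ and $b(s)=E\psi(f^*(X)-s)$. The function $a$ is non-increasing, $b$ is non-decreasing, and

$$d\rho=a(f^*)\,dP-b(f^*)\,dQ.$$

We claim that some non-decreasing $\theta:\mathbb R\to[0,1]$ satisfies

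$$\int_{\{f^*\in B\}}(\eta-\theta(f^*))\,dm=0,\qquad\int_U(\eta-\theta(f^*))\,dm\le0 \tag{5}$$

for all Borel $B$ and all upper $U$.

If $a(s)=b(s)=0$ for some $s$, then $f^*(X')<s<f^*(X)$ almost surely, and $\theta=1_{(s,\infty)}$ works. Otherwise, put $\theta=0$ where $a=\infty$, put $\theta=1$ where $a<\infty=b$, and put $\theta=b/(a+b)$ elsewhere. This function is non-decreasing. Since $a(f^*)$ is $P$-integrable and $b(f^*)$ is $Q$-integrable, $\eta=\theta(f^*)$ almost everywhere on $\{(a+b)(f^*)=\infty\}$. On the remaining set,

$$(\eta-\theta(f^*))\,dm=\frac{d\rho}{(a+b)(f^*)}.$$

Integrate over $\{1/k\le(a+b)(f^*)\le k\}$, use (4), and let $k\to\infty$. This proves (5).

By (5), $\int(\eta-\theta(f^*))(g-\theta(f^*))\,dm\le0$ for every $[0,1]$-valued $g\in\mathcal M$. This inequality characterizes the projection. Thus $\bar\eta=\theta(f^*)$ almost everywhere, which gives (i). If $l'$ is one-to-one, then $a$ and $b$ are positive and strictly monotone where they are finite. So $\theta$ is strictly increasing on $\{0<\theta<1\}$, which gives (ii).

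Finally, (5) shows that $f^*$ has the same law under $P$ and $\bar P$. It therefore attains equality in (2), and by (i) it maximizes the right side. □

**Remark 1.** For the trivial order, $\mathcal M$ consists of all measurable functions and $\bar\eta=\eta$. Theorem 3 of Uematsu and Lee (2017) is this case with $0<\eta<1$. The use of the monotonicity of $a$ and $b$ comes from their proof.

### 3.2 General case

We now start from a model $\mathcal F$ and use its order (1), so that $\mathcal F_S\subset\mathcal M_S$. On finite sets we write $f_x$ for $f(x)$. A first restriction comes from distributions for which a constant function minimizes the risk.

**Lemma 1.** *Suppose that a convex non-increasing loss is ranking-calibrated on $\mathcal F$. If $\nu\in\mathbb R^S$ satisfies $\nu\cdot f\le0$ for all $f\in\mathcal F_S$, then*

$$\sum_x\nu_x\,\mathrm{sgn}(f_x-f_y)\le0\qquad\text{for all } f\in\mathcal F_S,\ y\in S. \tag{6}$$

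*Proof.* The model contains the constants, so $\sum\nu_x=0$. Take any positive probability vector $Q$, and let $P=Q+\epsilon\nu$ with $\epsilon>0$ small. Jensen's inequality gives $R_l(f)\ge l(\epsilon\nu\cdot f)\ge l(0)$. The zero function thus minimizes the risk, so every $f\in\mathcal F_S$ has AUC at most $1/2$. This reads $\sum_{x,w}\nu_xQ_w\,\mathrm{sgn}(f_x-f_w)\le0$. Let $Q$ tend to the point mass at $y$. □

For convex models, this already settles the question, even for nonsmooth losses.

**Theorem 3.** *Let $\mathcal F$ be closed, convex and scale-invariant. If some convex non-increasing loss is ranking-calibrated on $\mathcal F$, then $\mathcal F_S=\mathcal M_S$ for every finite $S$. In that case every admissible loss is ranking-calibrated on $\mathcal F$.*

*Proof.* By Lemma 1 and the bipolar theorem, $g=\mathrm{sgn}(f-f_y)$ lies in $\mathcal F_S$ whenever $f$ does. If $f_w<f_y$, then $\mathrm{sgn}(g-g_w)=1_{\{f\ge f_y\}}$. Hence $\mathcal F_S$ contains the indicators of all upper level sets of its members.

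Applying this to $1_U+1_V$ shows that the sets with indicators in $\mathcal F_S$ are closed under unions and intersections. They include $\{v\in S:v\succeq y\}=\bigcap_{f\in\mathcal F_S}\{f\ge f_y\}$, and therefore every upper set of $S$. These indicators and the constants generate the convex cone $\mathcal M_S$. The last assertion is Theorem 2 applied on $S$. □

Without convexity, Lemma 1 may say nothing. For example, the convex hull of a class of small networks can be all of $\mathbb R^S$. The main theorem shows that the characterization nevertheless persists. Recall that a *linear extension* is a total order compatible with the partial order.

**Theorem 4.** *Let $l$ be admissible and twice continuously differentiable near zero, with $l''(0)>0$.*

*(i) Suppose that $l$ is consistent on a model $\mathcal F$, or that $\mathcal F$ is closed and $l$ is ranking-calibrated on it. Then every linear extension of $\preceq$ on every finite set is induced, without ties, by a member of $\mathcal F$.*

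*(ii) Let $\mathcal X$ be infinite and let $\mathcal F$ be closed and scale-invariant. Then $l$ is ranking-calibrated on $\mathcal F$ if and only if $\mathcal F_S=\mathcal M_S$ for every finite $S$.*

*(iii) Let $\mathcal X$ be infinite and let $\mathcal F$ be scale-invariant. Then $l$ is consistent on $\mathcal F$ if and only if $\mathcal F_S$ is dense in $\mathbb R^S$ for every finite $S$.*

The exponential, logistic and squared hinge losses satisfy the assumptions. Part (i) needs no scale invariance, so the next consequence also covers norm-bounded models.

**Corollary 1.** *Let $\mathcal X$ be infinite and $\mathcal F=-\mathcal F$, and suppose that the sets $\{f>0\}$, $f\in\mathcal F$, have finite VC dimension. Then no loss in Theorem 4 is consistent on $\mathcal F$. If $\mathcal F$ is closed, none is ranking-calibrated on it.*

*Proof.* The order (1) is trivial, so part (i) would give every ordering of every finite set. After adding constants, every finite set would be shattered. □

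**Remark 2.** For finite $\mathcal X$, the proof of (ii) gives $\mathcal F_S=\mathcal M_S$ for every proper subset $S$. Equality can fail for $S=\mathcal X$. To see this, let $\mathcal F=\mathbb R^3\setminus O$, where

$$O=\Big\{f: f_1>f_2>f_3,\ \tfrac12<\frac{f_1-f_2}{f_2-f_3}<2\Big\}.$$

Under the exponential loss, the unconstrained minimizer is $f^\circ=\frac12\log(P/Q)$ up to a constant. If $f^\circ\notin O$, it also minimizes over $\mathcal F$. If $f^\circ\in O$, convexity of the risk places every minimizer over $\mathcal F$ on the boundary of $O$. Such a minimizer is not constant, because $(\epsilon,0,0)$ has smaller risk than a constant for small $\epsilon>0$. It therefore has the same strict ordering as $f^\circ$. So the loss is calibrated on $\mathcal F$, although $\mathcal F\ne\mathcal M=\mathbb R^3$.

### 3.3 Linear ranking

Define the worst-case loss in AUC by

$$\Gamma(l,\mathcal F)=\sup\Big\{\max_{f\in\mathcal F}\mathrm{AUC}(f)-\mathrm{AUC}(f^*)\Big\},$$

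where the supremum is over finite pairs and minimizers $f^*$ of $R_l$ over $\mathcal F$. In this subsection $l$ is any admissible loss.

#### 3.3.1 Toy example

Let $\mathcal X=\{0,1,2\}$ and $\mathcal F=\{x\mapsto bx+c\}$. We show that $\Gamma(l,\mathcal F)\le1/8$. With $\alpha=P_2-Q_2$ and $\beta=Q_0-P_0$,

$$E(X-X')=\alpha+\beta,\qquad G:=E\,\mathrm{sgn}(X-X')=\alpha(Q_1+Q_2)+\beta(Q_0+Q_1).$$

If $\alpha+\beta\ne0$, the slope of every risk minimizer has the sign of $\alpha+\beta$. The loss in AUC is thus at most $|G|$, and it vanishes if $G(\alpha+\beta)>0$. By the reflection $x\mapsto2-x$, it remains to consider $G>0\ge\alpha+\beta$. Then one of $\alpha$ and $\beta$ is positive.

If $\alpha>0$, then $Q_1\ge\alpha-\beta\ge2\alpha$, so $G\le\alpha(Q_2-Q_0)\le\alpha(1-2\alpha)\le1/8$. If $\beta>0$, then $Q_2\ge-\alpha\ge\beta$, so $G\le\beta(Q_0-Q_2)\le\beta(1-2\beta)\le1/8$.

#### 3.3.2 General properties

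For fixed $Q$ on a finite set, the gradient of the risk is $\nabla R_l(f)=-\Lambda_fP$, where

$$(\Lambda_fP)_x=P_x\sum_yQ_y\psi(f_x-f_y)-Q_x\sum_yP_y\psi(f_y-f_x). \tag{7}$$

The linear map $\Lambda_f$ depends continuously on $f$ and takes values in $W=\{w:\sum w_x=0\}$. We have $\Lambda_0Q=0$ and $\Lambda_0w=\psi(0)w$ for $w\in W$. Thus $\Lambda_f$ is invertible on $W$ for small $f$, and we can prescribe the gradient by adjusting $P$.

**Theorem 5.** *Let the model $\mathcal F$ be a linear space. If $\mathcal F_S=\mathbb R^S$ for every finite $S$, then $\Gamma(l,\mathcal F)=0$. Otherwise $\Gamma(l,\mathcal F)\ge1/8$. For every admissible loss, the toy example attains $1/8$.*

*Proof.* The first assertion follows from Theorem 2. For the second, take a minimal $S$ with $\mathcal F_S\ne\mathbb R^S$. Every nonzero vector orthogonal to $\mathcal F_S$ has full support, so $\mathcal F_S=\nu^\perp$ for one such vector $\nu$. We have $\sum\nu_x=0$, and $|S|\ge3$ because points are separated. Rescale $\nu$, changing its sign if necessary, so that its positive and negative parts $\nu^\pm$ are probability vectors and at least two entries are positive.

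Let $z$ carry the smallest positive entry, and let $A$ consist of the other points with positive entries. Then $a=\nu(A)\in[1/2,1)$. The function $f=(1-a)1_A-a1_{\{z\}}$ lies in $\nu^\perp$. For a positive probability vector $\gamma$, put

$$P=\tfrac12(\nu^++\gamma),\qquad Q=\tfrac12(\nu^-+\gamma).$$

As $\gamma(A)\to1$, we have $\mathrm{AUC}(f)\to3(1+a)/8\ge9/16$.

Fix $\gamma$. Since $\Lambda_0P=\psi(0)\nu/2$, there are positive probability vectors $P_\epsilon\to P$, as $\epsilon\downarrow0$, with $\Lambda_{-\epsilon f}P_\epsilon=\psi(0)\nu/2$. Under $(P_\epsilon,Q)$, the gradient at $-\epsilon f$ is orthogonal to $\mathcal F_S$, so $-\epsilon f$ minimizes the risk. Its loss in AUC is at least $2\,\mathrm{AUC}(f)-1$. Letting $\epsilon\to0$ and then $\gamma(A)\to1$ gives $\Gamma\ge1/8$. Section 3.3.1 supplies the matching upper bound for the toy example. □

## 4 Comments on related results

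Gao and Zhou (2015) prove that every admissible loss is consistent on the class of all measurable functions. Theorem 4(iii) is a converse with respect to the class: a scale-invariant model inherits this guarantee only if it can approximate arbitrary values on every finite set. Parts (ii) and (iii) also separate the two notions. On the monotone class of a nontrivial order, exact minimizers are optimal, but minimizing sequences need not be. Consistency relative to a class is often called $\mathcal H$-consistency, following work such as Long and Servedio (2013).

Theorem 4.3 of Mao et al. (2023) concerns classes that contain zero, can order each pair in both ways, and are equicontinuous at an interior point. It rules out a nontrivial regret bound that is uniform over distributions. Corollary 1 instead gives failure for one fixed finitely supported distribution, without any continuity assumption. For closed models, the failure occurs at an exact minimizer.

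The closest positive results concern losses that act on one instance at a time. Jordan et al. (2019) show that isotonic regression on a partial order is simultaneously optimal for a large family of such losses. Kitagawa et al. (2021) show that hinge risk minimization finds the best monotone classifier under misspecification. Theorem 2 is a pairwise counterpart of these results, and it uses the same standard device of taking unions and intersections of upper sets.

## 5 Numerical illustration

On $\{0,1,2\}$, let $P=(1/4,0,3/4)$ and $Q=(0,1/2,1/2)$. The two means agree, so a constant minimizes every admissible risk in the linear model and has AUC $1/2$. An increasing linear function has AUC $9/16$. As in the proof of Theorem 5, arbitrarily small changes of the distributions produce a decreasing minimizer, with AUC near $7/16$.

For the usual order on $\{0,1,2\}$, the monotone model is also misspecified, since $\eta=(1,0,3/5)$. Here $\bar\eta=(1/3,1/3,3/5)$. By Theorem 2, every minimizer of an admissible risk in this model attains the best monotone AUC, which is $5/8$.

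## 6 Conclusion and discussion

The calibration theorem of Uematsu and Lee extends to all full monotone classes, and in the setting of Theorem 4(ii) it extends no further. Calibration of one smooth loss with positive curvature at zero forces such a model to be convex on every finite set, and it implies calibration of every admissible loss.

Two cases remain open. For non-convex models, our proof does not cover losses with $l''(0)=0$. For models that are not scale-invariant, Theorem 4(i) gives a necessary condition but not a characterization.

## Appendix

### Proof of Theorem 4

We first reduce the problem to weighted least squares by taking $P$ close to $Q$. An induction on the number of instances then produces all linear extensions. Finally, one additional instance is used to pass from orderings to function values.

Let $S$ be finite, and let $e_x$ be the indicator of $x$. For $\mu\in(0,\infty)^S$ and $u\in\mathbb R^S$, write $\nu_x=\mu_xu_x$ and $\|f\|_\mu^2=\sum\mu_xf_x^2$. Define

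$$J(f)=\sum_x\big(\tfrac12\mu_xf_x^2-\nu_xf_x\big)=\tfrac12\|f-u\|_\mu^2-\tfrac12\|u\|_\mu^2,$$

$$T(f)=\sum_{x,y}\nu_x\mu_y\,\mathrm{sgn}(f_x-f_y)=\tfrac12\sum_{x,y}\mu_x\mu_y(u_x-u_y)\,\mathrm{sgn}(f_x-f_y).$$

Let $H\subset\mathbb R^S$ be nonempty and invariant under $f\mapsto af+b$ for $a\ge0$ and $b\in\mathbb R$. A *nearest point* is a minimizer of $J$ over the closure $\bar H$. Call $H$ *regular* if the following hold.

**(A)** For every $(\mu,u)$, the infimum of $J$ over $H$ equals its infimum over the maximizers of $T$ in $H$. Equivalently, some nearest point is a limit of such maximizers.

**(B)** If $\nu\cdot f\le0$ on $H$, then the inequality in (6) holds for all $f\in H$ and $y\in S$.

Two elementary facts will be used repeatedly. First, there are finitely many orderings of $S$. Hence, if criteria that depend only on the ordering converge, their maximizers eventually maximize the limiting criterion. Second, if $u^k\to u$ with $\mu$ fixed, then nearest points to $u^k$ are bounded, and their limit points are nearest to $u$.

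When $\sum\mu_x=1$, we write $\bar u$ for the $\mu$-mean of $u$ and $V(u)$ for its $\mu$-variance. Put $\lambda=l''(0)$ and $c=2\lambda/\psi(0)$.

#### Step 1. Reduction to least squares

**Lemma 2.** *Under either hypothesis of Theorem 4(i), $H=\{af:a\ge0,\ f\in\mathcal F_S\}$ is regular.*

*Proof.* Lemma 1 gives (B). For (A), normalize $\sum\mu_x=1$, and take $Q=\mu$ and $P_x=\mu_x\{1+\epsilon c(u_x-\bar u)\}$ with $\epsilon>0$ small. Then $\mathrm{AUC}=\frac12+\frac12\epsilon cT$. Taylor's formula gives, locally uniformly in $h$,

$$\epsilon^{-2}\{R_l(\epsilon h)-l(0)\}\longrightarrow\lambda\{V(h-u)-V(u)\}. \tag{8}$$

Let $\epsilon h^\epsilon$ minimize $R_l$ over the closure of $\mathcal F_S$, with $h^\epsilon$ of mean $\bar u$. Under either hypothesis, this minimizer is a limit of AUC maximizers in $\mathcal F_S$. So $h^\epsilon$ is a limit of maximizers of $T$ in $H$.

The left side of (8) is convex, vanishes at constants, and is non-positive at $h^\epsilon$. Its limit is coercive modulo constants. Hence $h^\epsilon$ stays bounded and has a limit point $h$. Every $k\in H$ satisfies $\epsilon k\in\mathcal F_S$ for small $\epsilon$, so (8) yields $V(h-u)\le V(k-u)$. Since $h$ has mean $\bar u$, it is a nearest point. □

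For scale-invariant models we also need a statement about every nearest point.

**Lemma 3.** *Suppose in addition that $\mathcal F$ is scale-invariant, so that $H=\mathcal F_S$. For each $h\in\bar H$ there is $\tilde h\in H$ that maximizes $T$ over $H$ for every $(\mu,u)$ for which $h$ is a nearest point.*

*Proof.* Choose a sequence in $H$ that converges to $h$ and whose terms all have the same ordering. If $H$ is closed, use the constant sequence. Let $\tilde h$ be its first term. By hypothesis, whenever $\epsilon h$ minimizes $R_l$ over $\bar H$ for some $\epsilon>0$ and some finite pair on $S$, the function $\tilde h$ maximizes the AUC for that pair.

Suppose that $h$ is nearest for $(\mu,u)$, with $\sum\mu_x=1$, and put $\xi_x=\mu_x(u_x-h_x)$. Invariance under adding constants gives $\sum\xi_x=0$ and $2\xi\cdot v\le V(v)$ whenever $h+v\in\bar H$. Replace $u$ by $(1-\kappa)u+\kappa h$ with $0<\kappa<1$. It suffices to prove the claim for this new $u$ and then let $\kappa\to0$. For the new $\xi$,

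$$2\xi\cdot v\le(1-\kappa)V(v)\qquad\text{whenever } h+v\in\bar H. \tag{9}$$

Take $Q=\mu$. For small $\epsilon$, use (7) to choose $P=\mu+\epsilon w^\epsilon$, with $w^\epsilon\in W$, so that $\Lambda_{\epsilon h}P=2\lambda\epsilon\xi$. Since $h$ has mean $\bar u$,

$$(\Lambda_{\epsilon h}\mu)_x=-2\lambda\epsilon\mu_x(h_x-\bar u)+o(\epsilon).$$

Therefore $w_x^\epsilon\to c\mu_x(u_x-\bar u)$. In particular, $P$ is a positive probability vector for small $\epsilon$.

By continuity of $l''$, there is $r>0$ such that, for all small $\epsilon$ and all $v$ with $V(v)\le r^2$,

$$R_l(\epsilon h+v)-R_l(\epsilon h)\ge\lambda\{(1-\kappa)V(v)-2\epsilon\,\xi\cdot v\}.$$

If $\epsilon h+v\in\bar H$, the right side is non-negative, by (9) applied to $v/\epsilon$. For small $\epsilon$ it is also positive for every $v$ with $V(v)=r^2$. By convexity, the left side is then positive whenever $V(v)>r^2$.

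Thus $\epsilon h$ minimizes $R_l$ over $\bar H$, and $\tilde h$ maximizes $\sum_{x,y} w_x^\epsilon\mu_y\,\mathrm{sgn}(f_x-f_y)$ over $H$. This criterion tends to $cT$. □

#### Step 2. Operations on regular classes

**Lemma 4.** *Let $H$ be regular.*

*(i) Its restriction to any nonempty subset of $S$ is regular.*

*(ii) Suppose that $a\ne b$ and $f_a\ge f_b$ on $H$. Then $H'=\{f\in H:f_a=f_b\}$ is regular. Moreover, suppose that some $f\in H$ and $y\in\{v,w\}$ satisfy $f_v>f_w$ and $\mathrm{sgn}(f_a-f_y)=\mathrm{sgn}(f_b-f_y)$. Then some $g\in H'$ has $g_v>g_w$.*

*(iii) Fix $y\in S$, and let $\mu$, $\nu$ and $J$ be defined on $S\setminus\{y\}$. On $H^y=\{f\in H:f_y=0\}$, the infimum of $J$ equals its infimum over the maximizers of $A(f)=\sum_{x\ne y}\nu_x\,\mathrm{sgn}(f_x)$.*

*Proof.* (i) For (B), extend $\nu$ by zeros. For (A), give each omitted point $\mu_x=\delta$ and $\nu_x=0$. The resulting criteria satisfy $J_\delta\downarrow J$ and $T_\delta\to T$ as $\delta\downarrow0$. For small $\delta$, the maximizers of $T_\delta$ maximize $T$. The infimum of $J$ over the maximizers of $T$ is therefore at most $\inf_HJ_\delta$, which tends to $\inf_HJ$.

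(ii) Replace $\nu$ by $\nu^K=\nu+K(e_b-e_a)$, obtaining criteria $J_K$ and $T_K$. They agree with $J$ and $T$ on $H'$, while $T_K\le T-K(\mu_a+\mu_b)$ on $H\setminus H'$. For large $K$, the maximizers of $T_K$ in $H$ are thus exactly the maximizers of $T$ in $H'$. Property (A) for $H$ now gives (A) for $H'$, together with

$$\inf_HJ_K=\inf_{H'}J.$$

If $\nu\cdot g\le0$ on $H'$, both infima are zero. Scaling $f$ toward zero then shows that $\nu^K\cdot f\le0$ on $H$. By (B), the inequality in (6) holds for $\nu$ whenever $f\in H$ and $\mathrm{sgn}(f_a-f_y)=\mathrm{sgn}(f_b-f_y)$. This proves (B) for $H'$. It also proves the last assertion, because for $\nu=e_v-e_w$ the sum in (6) equals $1$.

(iii) Set $\mu_y=K$ and $\nu_y=0$. Then $T(f)/K\to A(f-f_y)$. By (A), there are maximizers $f^K$ of $T$ with

$$J(f^K)+\tfrac12K(f_y^K)^2\le\inf_{H^y}J+1/K.$$

These vectors are bounded, and $f_y^K\to0$. So $f^K-f_y^K$ is a minimizing sequence in $H^y$ whose terms eventually maximize $A$. □

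#### Step 3. All linear extensions occur

**Lemma 5.** *Let $H$ be regular and separate the points of $S$, and order $S$ as in (1).*

*(i) Every linear extension is induced, without ties, by a member of $H$.*

*(ii) If $x$ is maximal, then $e_x\in\bar H$.*

*Proof.* We use induction on $n=|S|$. Both statements are immediate for $n\le2$. Let $n\ge3$. By Lemma 4(i), the induction hypothesis applies to all proper subsets.

*Part (i).* Let $\pi$ be a linear extension with top point $x$ and bottom point $z$, and put $B=S\setminus\{x,z\}$. We first find

$$g\in\bar H\setminus\{0\}\quad\text{with}\quad g|_B=0,\qquad g_x\ge0\ge g_z. \tag{10}$$

Suppose that $n\ge4$, and fix $y\in B$. Apply Lemma 4(iii) with $\nu=e_x-\delta e_z$, $\mu_z=\delta$, and all other weights equal to one. By induction on $\{x,y,z\}$, the maximizers of $A$ have $f_x>0>f_z$. On $H^y$,

$$2J(f)+1+\delta=\sum_{v\ne z}(f_v-e_x(v))^2+\delta(f_z+1)^2.$$

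By part (ii) on $S\setminus\{z\}$, the infimum of this expression tends to zero with $\delta$. We obtain $f^k\in H$ with $f_z^k<0$ and $f^k\to e_x$ on $S\setminus\{z\}$. Any limit point of $f^k/\|f^k\|$ satisfies (10).

Suppose next that $n=3$, $B=\{y\}$, and no $g$ satisfies (10). Then on $H^y$, $f_x>0$ implies $f_z>0$, and $f_z<0$ implies $f_x<0$. Vectors of both kinds exist, because $x\not\preceq y$ and $y\not\preceq z$. Let $r$ be the infimum of $f_z/f_x$ over the first kind, and let $s$ be the infimum of $f_x/f_z$ over the second. Failure of (10) gives $r,s>0$. Since $x\not\preceq z$, we have $\min(r,s)<1$.

Apply Lemma 4(iii) with $(\nu_x,\nu_z)=(1,-t)$ and $t>0$. The maximizers of $A$ are the vectors of the first kind if $t<1$, and those of the second kind if $t>1$. Minimizing along rays gives

$$-2\inf_{H^y}J=\frac{(1-tr)_+^2}{\mu_x+r^2\mu_z}\quad(t<1),\qquad -2\inf_{H^y}J=\frac{(t-s)_+^2}{s^2\mu_x+\mu_z}\quad(t>1).$$

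The infimum is finite and concave in $t$, hence continuous. The two expressions therefore agree at $t=1$ for all positive $\mu_x$ and $\mu_z$. One of them is positive there, so both $r<1$ and $s<1$. But their denominators must then be proportional as functions of $\mu$, which forces $rs=1$. This contradiction proves (10).

Now let $Z=\{v:g_v=0\}$, a proper subset of $S$ containing $B$. Choose $p\in\mathbb R^Z$ strictly increasing along $\pi$. Put $\mu=K$ and $u=K^{-3/4}p$ on $Z$, and put $\mu=1$ and $u=g$ elsewhere. As $K\to\infty$, we have $\|g-u\|_\mu\to0$ and

$$T(f)=\tfrac12K^{5/4}\sum_{v,w\in Z}(p_v-p_w)\,\mathrm{sgn}(f_v-f_w)+O(K).$$

By induction on $Z$, every maximizer of $T$ orders $Z$ strictly according to $\pi$ once $K$ is large. By (A), such maximizers can be chosen to converge to $g$. They eventually induce $\pi$ on all of $S$.

*Part (ii).* Let $x$ be maximal, and now put $B=S\setminus\{x\}$. By part (i), some $f\in H$ places $x$ strictly on top.

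Suppose that $B$ contains distinct comparable points $a\succeq b$. Apply Lemma 4(ii) with this $f$ and $y=x$. It shows that for each $w\ne x$, some member of $H'$ is larger at $x$ than at $w$. Restrict $H'$ to one representative from each class of points that it does not separate. There are fewer than $n$ classes, and $\{x\}$ is a maximal class. Induction gives $e_x\in\overline{H'}\subset\bar H$.

It remains to treat the case where the points of $B$ are pairwise incomparable. Suppose that $e_x\notin\bar H$. We adapt the classical argument for almost-everywhere uniqueness of nearest points. The function

$$D(\mu)=\min_{h\in\bar H}\|h-e_x\|_\mu^2>0$$

is concave. Choose a point $\mu$ at which it is differentiable and at which the signed sums $\sum_{v\in B}\pm\mu_v$ are all distinct. Each nearest point $h$ provides the supergradient $((h_v-e_x(v))^2)_v$. Hence the numbers $d_v=|h_v|$, $v\in B$, are the same for all nearest points. The residual $e_x-h$ is $\mu$-orthogonal to $h$ and to the constants, so

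$$\sum_{v\in B}\mu_vh_v=\mu_x(1-h_x)=D(\mu)>0. \tag{11}$$

For every total order of $B$, some nearest point is non-decreasing along that order. Indeed, perturb $e_x$ slightly so that it increases strictly along the order, with $x$ still on top. By part (i), the maximizers of $T$ have the same ordering as the perturbed vector. Apply (A) and let the perturbation vanish.

Let $B_0\subset B$ be the set on which $d_v$ is smallest. There are three cases.

1. *$B_0\ne B$ and $|B_0|\ge2$.* An order with members of $B_0$ at both ends forces $d_v\le\min_Bd$ for every $v\in B$. This is a contradiction.

2. *$B_0=\{y\}$.* Put $\sigma=\sum_{v\in B\setminus\{y\}}\mu_vd_v>0$. Placing $y$ on top of $B$ forces $h_v=-d_v$ at the other points of $B$, so (11) gives $D=\mu_yd_y-\sigma$. Placing $y$ at the bottom forces $h_v=d_v$ at those points, so $D=\pm\mu_yd_y+\sigma$. Thus $\sigma=0$ or $D=0$, a contradiction.

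3. *$B_0=B$.* By (11) and the choice of $\mu$, all nearest points agree on $B$. Their common restriction is non-decreasing along every order, so it is constant. Thus $h=\alpha e_x+\beta$, and $\alpha\le0$ because $e_x\notin\bar H$. Such an $h$ is no closer to $e_x$ than the best constant. But $f$ has positive $\mu$-covariance with $e_x$, so some $tf+t'$ with $t>0$ is strictly closer. This is again a contradiction. □

Lemmas 2 and 5 prove Theorem 4(i). We record one further consequence.

**Lemma 6.** *In the setting of Lemma 5, let $a$ lie immediately above $b$ in a linear extension $\pi$. Then some $f\in H$ has $f_a\le f_b$ and orders every other pair strictly according to $\pi$.*

*Proof.* If $a$ and $b$ are incomparable, exchanging them gives another linear extension. Otherwise $a\succeq b$, and we consider $H'$ from Lemma 4(ii).

Let $v$ lie above $w$ in $\pi$, with $\{v,w\}\ne\{a,b\}$. Apply that lemma with a function inducing $\pi$ and with $y\in\{v,w\}\setminus\{a,b\}$. It gives $g\in H'$ with $g_v>g_w$. Hence $H'$ separates the points of $S\setminus\{b\}$, and $\pi$ restricts to a linear extension of its order there. Lemma 5(i) provides the required member of $H'$. □

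#### Step 4. From orderings to values

Assume that $\mathcal F$ is scale-invariant and satisfies either hypothesis of Theorem 4(i). We claim that

$$\overline{\mathcal F_S}=\mathcal M_S\qquad\text{for every finite } S\ne\mathcal X. \tag{12}$$

Suppose not. Take a minimal counterexample $S$ and a point $z\notin S$. Injective vectors are dense in $\mathcal M_S$, so there is an injective $u\in\mathcal M_S\setminus\overline{\mathcal F_S}$. Let $x$ maximize $u$ on $\{v\in S:v\preceq z\}$. If that set is empty, let $x$ minimize $u$ on $S$. In both cases, setting $u_z=u_x$ extends $u$ monotonically to $S\cup\{z\}$.

First work on $S$, with $\mu_v=1$ for $v\ne x$. By minimality of $S$, the weighted distance from $u$ to $\mathcal F_S$ tends to zero as $\mu_x\to0$, while the unweighted distance is positive. For a sufficiently small fixed $\mu_x$, a nearest point $g$ therefore has $g_x\ne u_x$. Move $u$ a little along the segment toward $g$. This preserves the ordering of $u$ and the inequality $g_x\ne u_x$, and it makes $g$ the unique nearest point.

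Now let $H=\mathcal F_{S\cup\{z\}}$, $u_z=u_x$ and $\mu_z=\delta$. As $\delta\to0$, the distance from $u$ to $H$ tends to the corresponding distance on $S$. The restrictions to $S$ of all nearest points therefore tend to $g$. Fix $\delta$ so small that

$$\mathrm{sgn}(h_x-u_x)=\mathrm{sgn}(g_x-u_x)\ne0\qquad\text{for every nearest point } h. \tag{13}$$

The only tie of $u$ is the pair $\{x,z\}$. By Lemma 5, the maximizers of $T$ are exactly the members of $H$ that order all other pairs strictly as $u$ does. By Lemmas 5 and 6, $\mathrm{sgn}(f_z-f_x)$ takes at least two values on these maximizers. Its largest value $s_+$ and smallest value $s_-$ thus satisfy $s_+\ge0\ge s_-$ and $s_+\ne s_-$. For all $(\mu',u')$ sufficiently close to $(\mu,u)$, every maximizer $f$ of the corresponding criterion has

$$\mathrm{sgn}(f_z-f_x)=\begin{cases}s_+&\text{if } u'_z>u'_x,\\ s_-&\text{if } u'_z<u'_x.\end{cases} \tag{14}$$

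Apply (A) and let $u'\to u$ from each side. This gives a nearest point with $h_z\ge h_x$ and a nearest point with $h_z\le h_x$. By (13), for at least one of them the differences $h_x-u_x$ and $h_z-u_z$ are nonzero and have the same sign. Fix that $h$.

For $v\in\{x,z\}$ and small $\tau>0$, add $\tau$ to $\mu_v$ and $\tau h_v$ to $\nu_v$. Up to a constant, this adds $\frac12\tau(f_v-h_v)^2$ to $J$, so $h$ remains a nearest point. It moves $u_v$ toward $h_v$ and leaves the other coordinates of $u$ unchanged. The choices $v=x$ and $v=z$ thus give opposite signs of $u'_z-u'_x$. By Lemma 3, the same function $\tilde h$ maximizes $T$ in both cases. This contradicts (14) and proves (12).

#### Step 5. Completion of the proof

Necessity in part (ii) follows from (12) and closedness. Sufficiency is Theorem 2 applied on $S$.

For part (iii), suppose that $l$ is consistent and that $a\succeq b$ for distinct points $a$ and $b$. Take a finite pair on $\{a,b\}$ with $P_a<Q_a$. By Jensen's inequality, constants minimize the risk. The functions $e_a/k\in\mathcal F_{\{a,b\}}$ then form a minimizing sequence whose AUC is a fixed number below $1/2$. This contradicts consistency. The order is therefore trivial, and (12) gives density in $\mathbb R^S$.

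Conversely, suppose that $\mathcal F_S$ is dense in $\mathbb R^S$. A minimizing sequence is bounded modulo constants, and each of its limit points minimizes $R_l$ over $\mathbb R^S$. By Theorem 2, each limit point strictly and correctly orders all pairs with different likelihood ratios. The terms of the sequence eventually do so as well, and hence they maximize the AUC. □
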